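# Optimal Error Exponents for Differentially Private Network Games via Payoff Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether players lose accuracy by perturbing their private payoff functions once instead of running an interactive private protocol. We consider network games with scalar actions. Each payoff is strongly concave in the player's own action, depends on at most $d$ other players, and has a marginal payoff with $r$ bounded derivatives. The full transcript must be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, against changes of uniform size $\mu$ in one marginal payoff. With $\sigma=\mu/\epsilon$, a single perturbation gives best-response error $\sigma^{2r/(2r+d)}$, up to a polylogarithmic factor in $1/\delta$. Our main result is a matching lower bound. For $d\ge2$, small $\delta>0$ and at least order $\ln^3(1/\sigma)$ players, no distributed protocol improves this worst-case error by more than polylogarithmic factors, however many rounds it uses. For strongly monotone games, interaction does help. With at least $2d$ players and small $\delta>0$, we determine the optimal exponent for every number $k$ of rounds. It equals $1-(d/(d+2))^k$ when $r=1$.

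## I. Introduction

Players in a network game reach a Nash equilibrium (NE) by exchanging messages, and these messages carry information about their payoff functions. There are two established ways to make the exchange differentially private. One randomizes every message of a seeking algorithm [3]–[5]. The other perturbs each payoff function once and then runs any algorithm on the perturbed game. Nozari, Tallapragada and Cortés [2] developed the second approach for distributed optimization, and Chen and Shi [1] brought it to games.

The mechanism of [1] has an accuracy bound for strongly monotone games and a privacy proof for linear-quadratic games. Its authors argue for payoff perturbation because its noise is drawn once and does not depend on the later task. Neither [1] nor [2] determines how much accuracy this convenience costs.

**Problem of Interest.** We compare payoff perturbation with the best of all private distributed protocols, for payoffs that belong to no parametric family.

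The closest results do not settle this comparison. Liu, Farina and Ozdaglar [6] show that error and privacy budget cannot vanish together in polymatrix games when all channels are observed. Kearns et al. [8] give lower bounds for correlated equilibria computed by a mediator. Separations between interactive and noninteractive locally private protocols are known for learning [9], [10], and separations between numbers of rounds are known for sequentially interactive pointer chasing [11]. Those results count users who each hold one record. The communication lower bounds for equilibria and fixed points in [12]–[14] count bits, whereas a private protocol may send infinitely many. To our knowledge, the exponents below have not been determined before.

**Contributions.** We work with the smooth, own-action strongly concave games of Assumption 1, and with an adversary who sees every message.

- We record that a standard function release technique, applied to best responses, preserves concavity and achieves error $\sigma^{2r/(2r+d)}$, up to a polylogarithmic factor in $1/\delta$, for any number of players (Theorem 1).
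- We prove that this exponent is optimal among protocols with unlimited interaction, for $d\ge2$ and small $\delta>0$ (Theorem 4). Order $\ln^3(1/\sigma)$ players suffice, and a fixed number of players suffices to come within any prescribed distance of the exponent. For $\delta=0$ the corresponding exponent is $r/(r+d)$ (Corollary 2).
- For strongly monotone games with at least $2d$ players and small $\delta>0$, we determine the optimal exponent for each number of rounds (Theorems 2 and 3). It is attained by repeating payoff perturbation on shrinking cubes.

**Organization.** Section II formulates the problem. Section III gives the algorithm and two lemmas on private protocols. Section IV treats monotone games, and Section V proves the main lower bound. Section VI evaluates the exponents, and Section VII concludes.

## II. Problem Formulation

### A. Network Games

Each player $i\in\{1,\dots,n\}$ chooses $x_i\in[0,1]$. Her payoff $f_i$ depends on $x_i$ and on the actions $x_{\mathcal N_i}$ of a public set $\mathcal N_i$ of other players. The neighbor relation need not be symmetric. Her marginal payoff is $\phi_i=\partial f_i/\partial x_i$. Fix integers $d,r\ge1$ and a real $L\ge1$.

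**Assumption 1.** For every $i$, $|\mathcal N_i|\le d$, and $\phi_i$ is a $C^r$ function on $\mathbb R\times[0,1]^{\mathcal N_i}$. Its partial derivatives of orders $1,\dots,r$ are bounded by $L$ in absolute value, and $\partial\phi_i/\partial x_i\le-1$.

Below, "derivatives" always means those of orders $1,\dots,r$, and $[t]$ is the point of $[0,1]$ nearest to $t$.

Let $\beta_i(x_{\mathcal N_i})$ be the unique zero of $\phi_i(\cdot,x_{\mathcal N_i})$. The best response of player $i$ is $[\beta_i]$. By implicit differentiation, the derivatives of $\beta_i$ are bounded in terms of $d,r,L$. Conversely, if the derivatives of a $C^r$ function $\beta_i$ are bounded by 1, then
$$f_i=-\tfrac12x_i^2+x_i\,\beta_i(x_{\mathcal N_i})\tag{1}$$
satisfies Assumption 1. All our hard games have this form.

**Definition 1 (Residual).** The best-response error, or residual, of a profile $x$ is
$$\operatorname{res}_f(x)=\max_i\big|x_i-[\beta_i(x_{\mathcal N_i})]\big|.$$

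An NE is a profile with zero residual. One exists by Brouwer's theorem.

### B. Problem Definition

In each round of a *protocol*, all players simultaneously broadcast messages. A message is any measurable function of the sender's payoff function, her private coins, the public coins and all earlier messages. The *transcript* $Y$ consists of the public coins and all messages. The output $\hat x\in[0,1]^n$ is a function of $Y$. Message length and computation are unrestricted.

**Definition 2 ($\mu$-adjacency).** Two games on the same network are $\mu$-adjacent if they differ only in the payoff of one player $i$, and $\sup|\phi_i-\phi_i'|\le\mu$.

Adjacency implies $\sup|\beta_i-\beta_i'|\le\mu$.

**Definition 3 (Differential privacy [7]).** A protocol is $(\epsilon,\delta)$-private if
$$\mathbb P_f(Y\in A)\le e^\epsilon\,\mathbb P_{f'}(Y\in A)+\delta$$
for all $\mu$-adjacent games $f,f'$ in the class considered and all measurable $A$.

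Throughout, $0<\epsilon\le1$ and $\sigma:=\mu/\epsilon\le1/2$. The positive constants $c,C$ may change from line to line. They depend only on $d,r,L$ unless stated otherwise. We write TV for total variation distance.

### C. Functional Perturbation

A payoff perturbation replaces each $f_i$ by a random function $\hat f_i$, privately and without communication. Any process run on $\hat f$ is then private by post-processing [7]. Such a process can be simulated after a single round in which everyone broadcasts $\hat f_i$. Our question is therefore how one round compares with $k$ rounds and with infinitely many.

## III. The Proposed Algorithm

We use the following result of Dagan and Kur [15, Theorem 1.1]. Let $\epsilon\le1$ and $\exp(-N/(\log^2N\log^4\log N))\le\delta\le1/2$. Then $N$ numbers, each of sensitivity $\mu$, can be released with $(\epsilon,\delta)$-privacy by adding independent noises of magnitude at most $C\sigma\sqrt{N\ln(1/\delta)}$.

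A list can be padded with zeros to length at least $C\ln^2(1/\delta)$, which meets the condition on $\delta$. Hence for every $N$ and $0<\delta\le1/2$, noise of magnitude $C\bar\sigma\sqrt N$ suffices, where
$$\bar\sigma=\sigma\ln^{3/2}(1/\delta).$$

### A. Best-response Perturbation Algorithm

**Algorithm 1.** The input is a public cube $Q\subseteq[0,1]^n$ of side $w$. Set $K=\lceil(w^r/\bar\sigma)^{2/(2r+d)}\rceil$. Each player $i$ does the following.

1. Divide the projection of $Q$ onto the coordinates $\mathcal N_i$ into cells of side $w/K$. Evaluate $\beta_i$ on the grid of mesh $w/(rK)$.
2. Add the noise of [15] to these values.
3. On each cell, interpolate the noisy values by a polynomial of degree at most $r$ in each variable. Combine the polynomials into $\hat\beta_i$ with a fixed smooth partition of unity subordinate to the doubled cells.
4. Return $\hat f_i=-\frac12x_i^2+x_i\hat\beta_i(x_{\mathcal N_i})$.

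Releasing a function by interpolating noisy grid values is a known technique; see Aldà and Rubinstein [16]. Algorithm 1 differs from the mechanism of [1] in two ways.

- The number of noise terms grows as $\sigma$ decreases, which allows it to hide nonparametric changes of a payoff.
- It releases only the best response. The perturbed game is concave, but it need not inherit monotonicity.

### B. Privacy and Accuracy Guarantee

**Theorem 1.** Let Assumption 1 hold and $0<\delta\le1/2$. Algorithm 1 is $(\epsilon,\delta)$-private. Each $\hat f_i$ is smooth, strongly concave in $x_i$, and has neighbor set $\mathcal N_i$. With probability one,
$$\sup_Q|\operatorname{res}_f-\operatorname{res}_{\hat f}|\le C\max\big\{(\bar\sigma^2w^d)^{r/(2r+d)},\ \bar\sigma\big\}.\tag{2}$$
In particular, for $Q=[0,1]^n$, the perturbed game has an NE, and each of its NE has residual at most $C\bar\sigma^{2r/(2r+d)}$ in the original game.

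*Proof.* Adjacent games differ in the grid values of one player, by at most $\mu$ each. This gives privacy. The regularity claims follow from Steps 3 and 4.

There are at most $(rK+1)^d$ grid values, so each noise is at most $C\bar\sigma K^{d/2}$. Interpolation reproduces Taylor polynomials of degree $r-1$, and its norm from the nodes to the doubled cell is at most $C$. Hence
$$|\hat\beta_i-\beta_i|\le C(w/K)^r+C\bar\sigma K^{d/2}\quad\text{on }Q.$$
Substituting $K$ gives (2). The last claim follows from Brouwer's theorem, (2), and the fact that residuals are at most 1. □

### C. Leakage of Private Protocols

Both lower bounds rest on two lemmas. The first is the standard rectangle property of protocols.

**Lemma 1.** Let $W_i$ consist of the payoff function and private coins of player $i$, and suppose that $W_1,\dots,W_n$ are independent. They remain independent conditionally on the first $j\le\infty$ rounds of the transcript and on any functions $g_1(W_1),\dots,g_n(W_n)$.

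*Proof.* Revealing a function of $W_i$ and of what is already known conditions only the $i$th factor of a product measure. Use induction on the messages, and martingale convergence when $j=\infty$. □

The second lemma says that a private transcript reveals almost nothing about most entries of a large table. It is in the spirit of fingerprinting bounds [17] and of the link between privacy and information cost [18]. The Fourier step follows the idea of the metric cotype inequality for Hilbert space [19].

**Lemma 2.** Let $u$ be uniform on $[0,1]^N$, and let $Y$ have law $P_u$ given $u$. Suppose that $P_u(A)\le e^\epsilon P_{u'}(A)+\delta$ for all $A$ whenever $\|u-u'\|_\infty\le\tau$, where $\delta\le\epsilon^2\le1$. Let $\Delta_j$ be the expected TV distance between the law of $u_j$ given $Y$ and the uniform law. Then
$$\frac1N\sum_{j=1}^N\Delta_j\le\frac{18(1+\epsilon/\tau)}{\sqrt N}+2\delta.\tag{3}$$

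*Proof.* The number $\Delta_j$ is the TV distance between the law of $(u_j,Y)$ and the product of its marginals. This is a supremum over finite unions of rectangles, so we may assume that $Y$ takes finitely many values.

Write $u_j=2\operatorname{dist}(\theta_j,\mathbb Z)$, with $\theta$ uniform on $(\mathbb R/\mathbb Z)^N$. Norms and integrals below use Lebesgue measure in $\theta$ and counting measure in $y$. For $v$ uniform on $[-\tau/2,\tau/2]^N$, define
$$g(\theta,y)=\sqrt{P_u(y)},\qquad g_v(\theta,y)=g(\theta+v,y),\qquad G=\mathbb E_v\,g_v.$$

For $p,q\ge0$ we have $\sqrt p\le e^{\epsilon/2}\sqrt q+\sqrt{(p-e^\epsilon q)_+}$. Privacy gives $\sum_y(g^2-e^\epsilon g_v^2)_+\le\delta$, and the same with $g$ and $g_v$ exchanged. Consequently
$$\|g-g_v\|^2\le2(e^{\epsilon/2}-1)^2+4\delta\le5\epsilon^2.\tag{4}$$
Averaging the same pointwise inequality over $v$ gives $g\le e^{\epsilon/2}G+Z$ with $\|Z\|^2\le\delta$. Thus
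$$g^2\le6G^2+2Z^2.\tag{5}$$

Let $E_j$ be averaging over $\theta_j$, and let $D_j=\mathrm{Id}-E_j$. These are commuting orthogonal projections. At a frequency $a\in\mathbb Z^N$ with $|a|$ nonzero coordinates, the Fourier coefficient of $G$ is that of $g$ multiplied by
$$\lambda_a=\prod_{j:\,a_j\ne0}\frac{\sin(\pi a_j\tau)}{\pi a_j\tau}.$$
Since $(\sin t/t)^2\le(1+t^2/3)^{-1}$, we have $\lambda_a^2\le(1+3\tau^2|a|)^{-1}$. Equivalently, $3\tau^2|a|\lambda_a^2\le1-\lambda_a^2$. Moreover,
$$1-\|G\|^2=\mathbb E_v\|g_v-G\|^2\le\mathbb E_v\|g_v-g\|^2.$$
Parseval's identity and (4) now give
$$I:=\sum_j\|D_jG\|^2\le\frac{1-\|G\|^2}{3\tau^2}\le\frac{5\epsilon^2}{3\tau^2}.$$

Choose functions $\psi_j(u_j,y)\in[-1,1]$ with $E_j\psi_j=0$ and $\Delta_j=\int\psi_jg^2$. The centered indicator of the set where the conditional density of $u_j$ exceeds 1 is such a function. Put $\Psi=\sum_j\psi_j$. By (5) and the Cauchy–Schwarz inequality,
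$$\sum_j\Delta_j\le6\|\Psi G\|+2N\delta.$$

Write $\Psi G=\sum_jH_j+\sum_j\psi_jD_jG$, where $H_j=\psi_jE_jG$. The second sum has norm at most $\sqrt{NI}$. For the first sum, note that $H_j=D_jH_j$, and that $D_lH_j=\psi_jE_jD_lG$ for $l\ne j$. Hence, for $l\ne j$,
$$\langle H_j,H_l\rangle=\langle D_lH_j,D_jH_l\rangle\le\|D_lG\|\,\|D_jG\|.$$
It follows that $\|\sum_jH_j\|^2\le N+NI$. Therefore $\|\Psi G\|\le\sqrt N(1+2\sqrt I)\le\sqrt N(1+3\epsilon/\tau)$, which proves (3). □

## IV. Monotone Games

In this section we add the strong monotonicity condition used in [1], and we measure error by distance to the equilibrium. Constants may also depend on $n$ and $l_m$, but not on the number of rounds.

**Assumption 2.** For a fixed $0<l_m\le1/2$ and all $x,x'\in[0,1]^n$,
$$\langle\phi(x)-\phi(x'),x-x'\rangle\le-l_m\|x-x'\|^2.$$

The NE $x^*$ is then unique. Define
$$\alpha_0=0,\qquad\alpha_j=\min\Big\{1,\ \frac{r(2+d\alpha_{j-1})}{2r+d}\Big\}.\tag{6}$$
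For $r=1$ we have $\alpha_k=1-(d/(d+2))^k$. For $r\ge2$, the function $r(2+d\alpha)/(2r+d)-\alpha$ is positive on $[0,1]$, so $\alpha_k=1$ from some $k_0=k_0(d,r)$ on.

### A. Repeated Perturbation

**Lemma 3.** Under Assumptions 1 and 2, $\|x-x^*\|\le C\operatorname{res}_f(x)$ for all $x\in[0,1]^n$.

*Proof.* Let $y$ be the profile of best responses to $x$. The first-order conditions give $\phi_i(y_i,x_{\mathcal N_i})(x_i^*-y_i)\le0$ and $\phi_i(x^*)(y_i-x_i^*)\le0$. Hence
$$l_m\|y-x^*\|^2\le\sum_i\big(\phi_i(y)-\phi_i(y_i,x_{\mathcal N_i})\big)(x_i^*-y_i)\le\sqrt n\,dL\operatorname{res}_f(x)\,\|y-x^*\|.$$
Finally, $\|x-y\|\le\sqrt n\operatorname{res}_f(x)$. □

**Theorem 2.** Let Assumptions 1 and 2 hold, let $k\ge1$ and $0<\delta\le1/2$, and put $\bar\sigma_k=k\sigma\ln^{3/2}(k/\delta)$. There is an $(\epsilon,\delta)$-private $k$-round protocol with $\|\hat x-x^*\|\le C\bar\sigma_k^{\alpha_k}$ almost surely.

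*Proof.* We may assume $\bar\sigma_k\le1$. Before round $j$, the players know a cube of side $w_{j-1}$ that contains $x^*$, with $w_0=1$. They run Algorithm 1 on this cube with budget $(\epsilon/k,\delta/k)$ and broadcast the results. Privacy follows by composition [7].

Let $x^j$ be the lexicographically first minimizer of $\operatorname{res}_{\hat f}$ on the cube. Comparison with $x^*$ shows that $\operatorname{res}_f(x^j)$ is at most twice the bound (2). By Lemma 3, the players now know a cube containing $x^j$ and $x^*$, of side
$$w_j\le C\max\big\{(\bar\sigma_k^2w_{j-1}^d)^{r/(2r+d)},\ \bar\sigma_k\big\}.$$
By induction, $w_j\le C_j\bar\sigma_k^{\alpha_j}$ with $C_j=C\,C_{j-1}^{rd/(2r+d)}$. These constants stay bounded when $r=1$. When $r\ge2$, stop after $\min\{k,k_0\}$ rounds. The output is the last $x^j$. □

### B. Optimality for Every Number of Rounds

**Theorem 3.** Let $n\ge2d$, $k\ge1$ and $\delta\le\min\{\epsilon^2,1/(16dk)\}$. There is a network on $n$ players such that every $(\epsilon,\delta)$-private $k$-round protocol has
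$$\mathbb E\|\hat x-x^*\|\ge(Ck)^{-Ck}\,\sigma^{\alpha_k}$$
on some game satisfying Assumptions 1 and 2.

*Proof.* First let $\alpha_k=1$. Take all $\beta_i$ constant, and compare $\beta_1=0$ with $\beta_1=\mu\lfloor1/\epsilon\rfloor\in[\sigma/2,\sigma]$. Transcripts of adjacent games are within TV distance $\epsilon/2+\delta\le3\epsilon/4$. The two transcripts are therefore within $3/4$, and the expected error is at least $\sigma/16$ in one of the two games.

Now let $\alpha_k<1$. We embed pointer chasing [20] at $k$ decreasing scales.

*Scales.* Put $\omega=1/(16dk)$, $\kappa=c\,\omega^{r+1}$ and $\rho_0=1/2$. For $1\le j\le k$, put
$$K_j=\Big\lceil\big(18\,\sigma^{\alpha_j-1}/\omega\big)^{2/d}\Big\rceil,\qquad h_j=\rho_{j-1}/K_j,\qquad\rho_j=\kappa h_j^r.$$
By (6), $r\big(\alpha_{j-1}+2(1-\alpha_j)/d\big)=\alpha_j$. Induction gives $c_j\sigma^{\alpha_j}\le\rho_j\le\sigma^{\alpha_j}$ with $c_j\ge(Ck)^{-C}c_{j-1}^r$. Since $r=1$ or $k<k_0$, we obtain $c_k\ge(Ck)^{-Ck}$. We also have
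$$18(1+\rho_j/\sigma)K_j^{-d/2}+2\delta\le4\omega,\qquad\sum_{l>j}\rho_l\le\rho_j\le\omega h_j.\tag{7}$$

*The game.* Form teams 0 and 1 of $d$ players each, and leave the other players isolated. The neighbors of a team member are the members of the opposite team. Team $j\bmod2$ owns a table $u^j$. The table $u^0$ is one vector in $[0,1]^d$. For $j\ge1$, the table $u^j$ has a vector $u^j_q\in[0,1]^d$ for each $q\in(\mathbb Z/K_j\mathbb Z)^d$. All entries are independent and uniform, and the $i$th member of the team holds the $i$th coordinates.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, equal to 1 on $[\omega,1-\omega]^d$, with derivatives at most $C\omega^{-r}$. Define
$$B_0=\rho_0u^0,\qquad B_j(y)=\rho_j\sum_{q\in\mathbb Z^d}\chi(y/h_j-q)\,u^j_{q\bmod K_j}.$$
The vector of functions $\beta_i$ of a team is the sum of the $B_j$ that it owns, evaluated at the opposite team's actions.

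For small $c$, each $B_j$ has derivatives at most $C\kappa\omega^{-r}\le\omega$. The derivatives of $\beta_i$ are thus at most $1/(16d)$. The Jacobian of $\beta$ has at most $d$ nonzero entries in each row and column, so its norm is at most $1/16$. Assumptions 1 and 2 hold for all tables.

*The equilibrium.* Set $y_{-2}=y_{-1}=0$ and $z_0=u^0$. Define $y_j=y_{j-2}+\rho_jz_j$ for $j\ge0$, where for $j\ge1$
$$q_j=\lfloor y_{j-1}/h_j\rfloor\bmod K_j,\qquad z_j=u^j_{q_j}.$$
Each $z_j$ is uniform given the earlier tables. Moreover,
$$y_{j-1}/h_j=y_{j-3}/h_j+K_jz_{j-1}.\tag{8}$$
So, with probability at least $1-4dk\omega=3/4$, the fractional part of $y_{j-1}/h_j$ lies in $[2\omega,1-2\omega]^d$ for every $j$. On this event, (7) shows that adding later terms $\rho_lz_l$, $l>j$, to $y_{j-1}$ leaves the value of $B_j$ equal to $\rho_jz_j$. Since $\sum_j\rho_j\le1$, the two teams then play $y_k$ and $y_{k-1}$ at the NE.

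*Each round reveals one pointer.* Let $\mathcal F_j$ be generated by $u^0,\dots,u^{j-1}$ and the first $j$ rounds. Let $t_j$ be the expected TV distance from uniform of the law of $z_j$ given $\mathcal F_j$. We have $t_0=0$, and we claim that $t_j\le t_{j-1}+4d\omega$.

Let $M$ be the round-$j$ messages of the team that owns $u^j$, and let $M'$ be the other round-$j$ messages. By Lemma 1, $(u^j,M)$ and $(u^{j-1},M')$ are independent given $\mathcal F_{j-1}$. Let $\mathcal H$ be generated by $\mathcal F_{j-1}$ and $M$. Then $u^j$ has the same conditional law given $\mathcal F_j$ as given $\mathcal H$. Also, $z_{j-1}$ has the same conditional law given $\mathcal H$ as given $\mathcal F_{j-1}$.

Let $T_q\in[0,1]$ be the TV distance from uniform of the law of $u^j_q$ given $\mathcal F_j$. It is $\mathcal H$-measurable. Since $q_j$ is $\mathcal F_j$-measurable, $t_j=\mathbb E\,T_{q_j}$. By (8), the law of $q_j$ given $\mathcal H$ is within expected distance $t_{j-1}$ of uniform. Therefore
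$$t_j\le t_{j-1}+K_j^{-d}\sum_q\mathbb E\,T_q.$$

By Lemma 1, the $d$ coordinates of $u^j_q$ are independent given $\mathcal F_j$. Hence $T_q$ is at most the sum of their distances from uniform. Apply Lemma 2 to the $K_j^d$ entries of $u^j$ held by one player, with $\tau=\mu/\rho_j$. As the observation, take the whole transcript together with all other table entries, which determines $\mathcal F_j$. By (7), each player contributes at most $4\omega$. This proves the claim, and so $t_k\le1/4$.

Both $\hat x$ and $y_{k-2}$ are $\mathcal F_k$-measurable. The relevant coordinate of $\hat x$ is thus within $\rho_k/8$ of the first coordinate of $y_k$ with probability at most $1/4+t_k\le1/2$. It follows that $\|\hat x-x^*\|\ge\rho_k/8$ with probability at least $1/4$. Averaging over the tables completes the proof. □

For fixed $k$ and $\delta>0$, Theorems 2 and 3 agree up to constants.

**Corollary 1.** Consider games satisfying Assumptions 1 and 2 with $r=1$. Fix $n\ge2d$ and $\epsilon$, take $\delta=\sigma$, and let $\sigma\to0$. The least number of rounds that guarantees expected error at most $\sigma\ln^2(1/\sigma)$ is
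$$(1+o(1))\,\frac{\ln\ln(1/\sigma)}{\ln(1+2/d)}.$$

*Proof.* Call the fraction $k^*$. For $k=\lceil k^*\rceil$ we have $\sigma^{\alpha_k-1}\le e$, so Theorem 2 gives error $C\bar\sigma_k=o(\sigma\ln^2(1/\sigma))$. For fixed $\zeta>0$ and $k\le(1-\zeta)k^*$, we have $\sigma^{\alpha_k-1}\ge\exp(\ln^\zeta(1/\sigma))$. This eventually exceeds $(Ck)^{Ck}\ln^2(1/\sigma)$, and Theorem 3 applies. □

## V. Concave Games

We now drop Assumption 2 and take $d\ge2$. We build a game whose approximate equilibria locate the end of a hidden path. The path is stored in large private tables, so Lemma 2 prevents a protocol from noticing that a random edge has been removed.

The use of players as gates comes from Daskalakis, Goldberg and Papadimitriou [21], and the planar drawing of paths from Chen and Deng [22]. Edge removal is used for communication bounds by Göös and Rubinstein [13]. To obtain the sharp exponent, we need a construction in which players with only $d$ neighbors store $h^{-d}$ entries at amplitude $h^r$, and in which few players hold such tables.

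Fix an odd integer $s\ge17$ and an integer $R\ge1$. Put
$$h=s^{-R},\quad N=h^{-d},\quad M=sN,\quad J=8dR+9,\quad\xi=\frac{c}{sJ^2},\quad\eta=\frac{h^r}{(sR)^{C_0}}.$$
Here $c$ is a small absolute constant, and $C_0=C_0(d,r)$ is large and is chosen last. Constants hidden in $O(\cdot)$ do not depend on $s$ or $R$.

### A. Circuits of Players

Statements about circuits refer to an arbitrary profile of residual at most $\eta$.

**Lemma 4.** Let $g:[0,1]^j\to[0,1]$ be $C^r$, with $j\le d$ and derivatives at most $K\ge1$. Given $j$ players with actions $y$, one can add three players satisfying Assumption 1, one of whom plays within $3K\eta$ of $g(y)$.

*Proof.* Give the new players, with actions $z_1,z_2,z_3$, the functions
$$\beta_1=g(y)/K,\qquad\beta_2=z_1+(1-1/K)z_3,\qquad\beta_3=z_2.$$
The map $T(z)=[z_1+(1-1/K)z]$ contracts by the factor $1-1/K$, and its fixed point is $[Kz_1]$. Since $|z_2-T(z_2)|\le2\eta$, we get $|z_2-[Kz_1]|\le2K\eta$. Also $|[Kz_1]-g(y)|\le K\eta$. □

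We call these three players a *gate* with output $z_2$. The proof allows $z_2$ to be one of the inputs. For large $C_0$, we obtain the following.

- A gate with derivatives at most $(sR)^C$ has error at most $\xi h$.
- A gate with derivatives at most $Ch^{-r}$ has error at most $\xi$.
- An $O(s)$-Lipschitz function $[0,1]^2\to[0,1]$ can be computed with error at most $\xi$. To do so, mollify it at scale $c\xi/s$ and use the first item.

An action *carries the symbol* $a\in\{0,\dots,s\}$ if it is within $1/(4s)$ of $a/s$. Choose a smooth partition of unity $(\chi_a)$ on $[0,1]$, with derivatives at most $Cs^r$, such that $\chi_a=1$ on the actions that carry $a$. Any function $g$ from pairs of symbols to symbols is computed by the gate
$$(y,y')\mapsto\sum_{a,b}\chi_a(y)\,\chi_b(y')\,g(a,b)/s.$$
If $y$ carries $a$ and $g(a,\cdot)$ is constant, the output is correct even when $y'$ carries no symbol.

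Integers are carried by strings of $O(R)$ base-$s$ digits. The schoolbook methods for addition, subtraction, comparison, selection, multiplication by a symbol and division by 8 use $O(R)$ gates. By the last observation, multiplying any string by the symbol 0 can be made to return zero.

No continuous circuit can round every real number to an integer. The next lemma produces two candidates instead.

**Lemma 5.** There is a circuit of $O(R^2)$ gates, with input $t\in[0,1]$ and with two strings $A,B$ and an action $w$ as outputs, that has the following properties.

(a) If $w\le3/4$, then $A$ carries an integer in $[0,M]$. If $w\ge1/4$, then so does $B$. If both conditions hold, the two integers differ by at most 1.

(b) If $t<1/4$, then $w<1/4$ and $A$ carries 0. If $t>3/4$, then $w>3/4$ and $B$ carries $M$.

*Proof.* The triple $(0,1,t)$ has these properties with 1 in place of $M$. We multiply the range by $s$ using $O(R)$ gates, and we repeat this $dR+1$ times.

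Let $\lambda=s[3w-1]$ and $\theta=\operatorname{dist}(\lambda,2\mathbb Z)$. Using $O(s)$-Lipschitz functions of $w$, compute three actions:

- $w'$, within $\xi<1/8$ of $\theta$;
- one that carries the even integer $i$ nearest to $\lambda$ whenever $\theta\le7/8$;
- one that carries the odd integer $j$ nearest to $\lambda$ whenever $\theta\ge1/8$.

Then compute $A'=(s-i)A+iB$ and $B'=(s-j)A+jB$.

If $w<1/4$, then $\lambda=0$, so $w'<1/4$ and $A'=sA$, whatever $B$ contains. If $w>3/4$, then $\lambda=s$ is odd, so $w'>3/4$ and $B'=sB$.

Otherwise both $A$ and $B$ carry integers. Then $w'\le3/4$ makes $i$ and $A'$ valid, and $w'\ge1/4$ makes $j$ and $B'$ valid. If both hold, then $|i-j|=1$ and $|A'-B'|=|A-B|\le1$. □

### B. A Hard Game

Let $S$ be a partial injection from $\{1,\dots,N\}$ to $\{2,\dots,N\}$, viewed as a successor map. A vertex is *loose* if it has no successor, or if it differs from 1 and has no predecessor. Undefined values of $S$ and $S^{-1}$ are written as 0. For a grid point $p=(p_1,p_2)$, put $u(p)=\lfloor p_2/8\rfloor+1$ and $v(p)=\lfloor p_1/8\rfloor$.

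**Lemma 6.** There is a coloring $\mathrm{col}:\{0,\dots,M\}^2\to\mathbb Z/8\mathbb Z$ with the following properties, where $F=-\big(\cos(\pi\,\mathrm{col}/4),\ \sin(\pi\,\mathrm{col}/4)\big)$.

(a) For $l=1,2$, we have $F_l(p)\ge0$ if $p_l=0$, and $F_l(p)\le0$ if $p_l=M$.

(b) The unit square with lower left corner $p$ has its colors within three consecutive residues, unless $u(p)$ is a loose vertex.

(c) With $u=u(p)$ and $v=v(p)$, the color of $p$ is a fixed function of $p\bmod8$ and of the order relations among $0,1,N,u,v,S(u),S^{-1}(v)$.

*Proof.* Call $[8v,8v+8]\times[8u-8,8u]$ the tile $(v,u)$. Whenever $S(u)=v\ne u$ is defined, draw a directed wire through tile centers. It runs horizontally from $(u,u)$ to $(v,u)$, and then vertically to $(v,v)$. One more wire enters tile $(1,1)$ from the left.

Since $S$ is injective, a tile with $v\ge1$ contains nothing, a straight wire, two crossing straight wires, a bend, or a wire end. Ends occur only in tiles $(u,u)$ with $u$ loose.

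On a tile side crossed by a wire, let the color increase through $0,1,\dots,8\equiv0$ from the wire's left to its right. Color the other sides 0. Fill each tile as follows, in local coordinates $(a,b)\in\{0,\dots,8\}^2$.

- For straight wires, use $a$, $-a$, $b$ or $-b$ when the wire heads north, south, west or east, respectively. At a crossing, add the two values.
- For a bend from the bottom side to the left side, use $\max(a,b)$. For the reverse direction, use $-\max(a,b)$. Rotate these patterns to obtain the other bends.
- Use 0 in an empty tile and in the interior of a tile with an end.

In column $v=0$, use the median of $2-p_1$, $\max(8-p_2,0)$ and $6+p_1$. At $p_1=8$, this agrees with the sides of the tiles in column 1.

Outside the tiles with ends, each formula varies by at most 2 on a unit square. This proves (b). The colors on the left, bottom, top and right boundaries lie in $\{2,\dots,6\}$, $\{6,7,0\}$, $\{0,1,2\}$ and $\{0\}$, respectively, because $M>8(N+1)$. This proves (a). The horizontal wire of row $u$ runs from $u$ to $S(u)$, and the vertical wire of column $v$ runs from $S^{-1}(v)$ to $v$. This proves (c). □

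**Tables.** Split the $dR$ digits of $v-1$ into $d$ groups, and read each group as a base-$s$ fraction. This gives each vertex $v$ an address $\operatorname{ad}(v)\in\{0,h,\dots,1-h\}^d$. Horner's rule, with the gate
$$(y,y')\mapsto\Big(\sum_a\min(a,s-1)\chi_a(y)+y'\Big)\Big/s,$$
computes each coordinate of the address with error at most $2\xi h\le h/4$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on $[-1/4,1/4]^d$, and supported in $(-1/2,1/2)^d$. For a table $T\in[0,1]^N$, apply Lemma 4, with $K=Ch^{-r}$, to
$$g_T(y)=\sum_vT(v)\,\chi\big((y-\operatorname{ad}(v))/h\big).$$
Given the computed address of $v$, this gate returns $T(v)$ within $\xi$. Only its first player, the *table player*, has a payoff that depends on $T$. Changing $T$ to $T'$ changes her marginal payoff by at most $h^r\|T-T'\|_\infty$.

To look up one digit of $S(v)$ or $S^{-1}(v)$, use a group of $J$ table players. Take the median of their outputs with a sorting network of at most $J^2$ comparators. Let
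$$I_a=\{y\in[0,1]:|y-a/s|\le1/(8s)\}.$$
The tables are *correct for $S$* if, in every group and at every vertex, more than half of the entries lie in $I_a$, where $a$ is the intended digit. In that case the computed median carries $a$, since $(J^2+1)\xi\le1/(8s)$.

**The game.** We connect these parts as follows.

1. Two actions $t_1,t_2$ feed two circuits from Lemma 5, with outputs $(A_l,B_l,w_l)$.
2. For each of the four pairs $p\in\{A_1,B_1\}\times\{A_2,B_2\}$, a separate circuit with its own tables computes $\mathrm{col}(p)$ by Lemma 6(c). For an index outside $\{1,\dots,N\}$, it looks up vertex 1 and replaces the answer by 0.
3. Give $B_l$ the weight $[3w_l-1]$ and $A_l$ the complementary weight. Give each pair the product of its two weights. Let $\bar F$ be the weighted average of $F(p)$. A constant number of gates computes actions $m_l=(1+\bar F_l)/2+O(\xi)$. By Lemma 5(a), a pair containing an invalid string has weight zero.
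4. Close the loop by making $t_l$ the output of a gate for $[t_l+(2m_l-1)/5]$.

The game has $O(R^3)$ players, of whom $P=8(dR+1)J=O(R^2)$ are table players. It satisfies Assumption 1 for all tables, and its network does not depend on them.

At a profile $x$ of residual at most $\eta$, the pairs of positive weight lie in a common unit square of the grid. Choose such a square by a fixed rule, let $p$ be its lower left corner, and put $U(x)=u(p)$. At profiles where this rule does not apply, put $U(x)=0$. The function $U$ does not depend on the tables.

**Lemma 7.** If the tables are correct for $S$ and $\operatorname{res}_f(x)\le\eta$, then $U(x)$ is a loose vertex of $S$.

*Proof.* Step 4 gives $\big|t_l-[t_l+\bar F_l/5]\big|=O(\xi)$. Suppose that $\bar F_l>0$. By Lemmas 5(b) and 6(a), we have $t_l\le3/4$. No clipping occurs, and so $\bar F_l=O(\xi)$. The case $\bar F_l<0$ is symmetric. Hence $\|\bar F\|<1/2$.

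A convex combination of the vectors of three consecutive colors has norm at least $\cos(\pi/4)>1/2$. The claim now follows from Lemma 6(b). □

### C. Optimality of Payoff Perturbation

**Theorem 4.** Let $d\ge2$, $r\ge1$ and $0\le\delta\le\epsilon^2$. In each case below there is a network on $n$ players such that every $(\epsilon,\delta)$-private protocol, with finitely or countably many rounds, obeys the stated bound on some game satisfying Assumption 1.

(i) If $\sigma\le1/C$, $n\ge C\ln^3(1/\sigma)$ and $\delta\le1/(C\ln^2(1/\sigma))$, then
$$\mathbb E\operatorname{res}_f(\hat x)\ge\frac{\sigma^{2r/(2r+d)}}{\ln^C(1/\sigma)}.$$

(ii) For every $\zeta>0$ there are $n_0$ and $\sigma_0>0$, depending only on $\zeta,d,r$, such that if $n\ge n_0$, $\sigma\le\sigma_0$ and $\delta\le\sigma^\zeta$, then
$$\mathbb E\operatorname{res}_f(\hat x)\ge\sigma^{2r/(2r+d)+\zeta}.$$

*Proof.* Use the game above, with any extra players isolated.

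*Random tables.* For a symbol $a$, let
$$\nu_a=(1-1/s)\operatorname{Unif}(I_a)+(1/s)\operatorname{Unif}[0,1].$$
Its density lies in $[1/s,8s]$. Thus its quantile function is $s$-Lipschitz, and $d\nu_{a'}/d\nu_a\le8s^2$ for all symbols $a,a'$.

Given $S$, draw every table entry independently from $\nu_a$, where $a$ is its intended digit. Write $\mathbb P_S$ for the resulting law of the tables and the transcript. By a union bound, the tables fail to be correct with probability at most
$$8(dR+1)N\cdot2^Js^{-J/2}\le8(dR+1)\,s^{dR-J/4}\le s^{-2}<1/8.\tag{9}$$

*Removing an edge.* Choose a vertex $o$ uniformly, and let $S$ be a uniform bijection from $\{1,\dots,N\}\setminus\{o\}$ onto $\{2,\dots,N\}$. Its only loose vertex is $o$. Choose $b\ne o$ uniformly, and let $S^b$ be $S$ with the edge out of $b$ removed.

Each value of $S^b$ arises from exactly two equally likely triples $(o,S,b)$, and these exchange the roles of $o$ and $b$. Therefore
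$$\mathbb E_{o,S,b}\ \mathbb P_{S^b}\big(U(\hat x)=o\big)\le1/2.\tag{10}$$

*The removal goes unnoticed.* Fix $S$. Under $\mathbb P_S$, the table of player $i$ is obtained by applying quantile functions to a uniform vector $u_i\in[0,1]^N$. Changing $u_i$ by $\tau=\mu/(sh^r)$ in supremum norm gives an adjacent game. Averaging over the other tables preserves the privacy inequality. Let $\Delta_{i,v}$ be the quantity of Lemma 2 for entry $v$ of $u_i$. Then
$$\frac1N\sum_v\Delta_{i,v}\le\ell:=18\,(1+sh^r/\sigma)\,h^{d/2}+2\delta.\tag{11}$$

Passing from $S$ to $S^b$ changes the law of at most one entry $v_i$ of each table. This entry is $b$ in a successor table and $S(b)$ in a predecessor table. The likelihood ratio of the tables is thus $\prod_i\lambda_i$, where $\lambda_i\in[0,8s^2]$ is a function of that entry and has mean 1 under $\mathbb P_S$.

By Lemma 1, the likelihood ratio of the transcript is $\prod_i\Lambda_i$, where $\Lambda_i=\mathbb E_S[\lambda_i\mid Y]$. This factorization plays the role of the cut-and-paste property in [23]. The TV distance between the transcripts under $\mathbb P_S$ and $\mathbb P_{S^b}$ is therefore
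$$\mathbb E_S\Big(1-\prod_i\Lambda_i\Big)_+\le\sum_i\mathbb E_S(1-\Lambda_i)_+\le8s^2\sum_i\Delta_{i,v_i}.$$
As $b$ varies, $v_i$ takes each value with probability at most $2/N$. By (11), the average distance is at most $16s^2P\ell$.

Suppose that
$$16s^2P\ell\le1/8.\tag{12}$$
Then (10) gives $\mathbb E_{o,S}\,\mathbb P_S(U(\hat x)=o)\le5/8$. By (9) and Lemma 7, the residual of $\hat x$ is at most $\eta$ with probability at most $3/4$. Hence some game has
$$\mathbb E\operatorname{res}_f(\hat x)\ge\eta/4.\tag{13}$$

*Choice of parameters.* Since $P=O(R^2)$, condition (12) holds if
$$\sigma\ge Cs^3R^2h^{r+d/2}\qquad\text{and}\qquad\max\{\delta,h^{d/2}\}\le c/(sR)^2.\tag{14}$$

For (i), take $s=17$ and the least $R$ that satisfies the first inequality. Then $R=\Theta(\ln(1/\sigma))$, and minimality gives $h^{r+d/2}\ge c\sigma/R^2$. The hypotheses of (i) give the second inequality and provide enough players. Now (13) gives the stated bound.

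For (ii), fix a large $R$ and take the least odd $s\ge17$ that satisfies the first inequality. Put $D=R(r+d/2)-3$. As $\sigma\to0$, $s$ has order $\sigma^{-1/D}$, and $\eta$ has order $\sigma^{(Rr+C_0)/D}$. Choose $R$ so that
$$\frac{Rr+C_0}{D}<\frac{2r}{2r+d}+\zeta\qquad\text{and}\qquad\frac2D<\zeta.$$
For small $\sigma$, both (14) and the stated bound follow. The number of players is $O(R^3)$, which does not depend on $\sigma$. □

The argument also covers pure differential privacy.

**Corollary 2.** Let $\delta=0$. Under Assumption 1, one payoff perturbation achieves expected residual at most $C(\sigma\ln(n/\sigma))^{r/(r+d)}$. If $d\ge2$, $\sigma\le1/C$ and $n\ge C\ln^3(1/\sigma)$, then on some network every private protocol has worst-case expected residual at least $\sigma^{r/(r+d)}/\ln^C(1/\sigma)$.

*Proof.* For the upper bound we may assume $\sigma\ln(n/\sigma)\le1$. Run Algorithm 1 on $[0,1]^n$ with $K=\lceil(\sigma\ln(n/\sigma))^{-1/(r+d)}\rceil$ and Laplace noise of scale $(rK+1)^d\sigma$. This is $(\epsilon,0)$-private [7]. The expected largest noise over all players is at most $CK^d\sigma\ln(n/\sigma)$, and the interpolation error is at most $CK^{-r}$.

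For the lower bound, consider the setting of Lemma 2 with $\delta=0$. Any two laws $P_u$ have likelihood ratio at most $e^{\epsilon\lceil1/\tau\rceil}$, so the mutual information satisfies $I(u;Y)\le1+\epsilon/\tau$. Independence gives $\sum_jI(u_j;Y)\le I(u;Y)$. By Pinsker's inequality, the right side of (3) can be replaced by $\sqrt{(1+\epsilon/\tau)/N}$.

In (11) we may thus take $\ell=\sqrt{(1+sh^r/\sigma)h^d}$. With $s=17$ and small $\sigma$, condition (12) holds for the least $R$ such that $\sigma\ge CR^4h^{r+d}$. Now apply (13). □

**Remark 1.** Theorem 4 measures the cost of having no trusted party. A mediator who knows all payoffs can apply the exponential mechanism [7] to the residual, which has sensitivity $\mu$, on a grid of mesh $\sigma$. This achieves expected residual $O(n\sigma\ln(1/\sigma))$ with $\delta=0$. At the network sizes of Theorem 4, that is polynomially smaller than the error of every distributed protocol.

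## VI. Numerical Examples

The table evaluates the proved exponents of $\sigma$ for small $\delta>0$. It involves no simulation. A larger exponent means a smaller error.

| $d$ | $r$ | Concave games, any number of rounds | Monotone, 1 round | Monotone, 2 rounds | Monotone, 3 rounds |
|---|---|---|---|---|---|
| 2 | 1 | 1/2 | 1/2 | 3/4 | 7/8 |
| 4 | 1 | 1/3 | 1/3 | 5/9 | 19/27 |
| 4 | 2 | 1/2 | 1/2 | 1 | 1 |
| 10 | 2 | 2/7 | 2/7 | 34/49 | 1 |

Take $d=4$, the degree used in the experiments of [1], and $r=2$. In strongly monotone games, a second perturbation lowers the optimal error from order $\sqrt\sigma$ to order $\sigma$. In general concave games with enough players, the exponent stays at $1/2$ under unlimited interaction.

## VII. Conclusion

In this work, we determined when a single payoff perturbation has the optimal error exponent, for smooth games that are strongly concave in each player's own action and whose messages are all observed. For $d\ge2$, small $\delta$ and sufficiently many players, it is optimal among all distributed protocols in the worst case. Under strong monotonicity it is suboptimal, and for small $\delta>0$ the recursion (6) gives the exact gain from each further round.

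Theorem 4 leaves open the case $d=1$ and the exact exponent for a prescribed small network. Our results also concern uniform adjacency of marginal payoffs. Adjacency in a stronger norm may lead to different exponents.

## References

[1] Y. Chen and G. Shi, "Differentially private games via payoff perturbation," arXiv:2303.11157, 2023.

[2] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, 2018.

[3] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private Nash equilibrium seeking for networked aggregative games," arXiv:1911.10514, 2019.

[4] X. Chen, W. Huo, K. Ding, S. Dey, and L. Shi, "Communication-efficient and differentially-private distributed Nash equilibrium seeking with linear convergence," arXiv:2405.04757, 2024.

[5] Q. Meng and Q. Ma, "Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games," arXiv:2605.26931, 2026.

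[6] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," arXiv:2503.09538, 2025.

[7] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[8] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," *ITCS*, 2014.

[9] A. Smith, A. Thakurta, and J. Upadhyay, "Is interaction necessary for distributed private learning?" *IEEE Symp. Security and Privacy*, 2017.

[10] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," *STOC*, 2020.

[11] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," *SODA*, 2020.

[12] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," *STOC*, 2017.

[13] M. Göös and A. Rubinstein, "Near-optimal communication lower bounds for approximate Nash equilibria," *FOCS*, 2018.

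[14] A. Ganor, Karthik C. S., and D. Pálvölgyi, "On communication complexity of fixed point computation," arXiv:1909.10958, 2019.

[15] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," arXiv:2012.03817; *COLT*, 2022.

[16] F. Aldà and B. Rubinstein, "The Bernstein mechanism: Function release under differential privacy," *AAAI*, 2017.

[17] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[19] M. Mendel and A. Naor, "Metric cotype," *Ann. of Math.*, 2008.

[20] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[21] C. Daskalakis, P. Goldberg, and C. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.*, 2009.

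[22] X. Chen and X. Deng, "On the complexity of 2D discrete fixed point problem," *Theoret. Comput. Sci.*, 2009.

[23] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.
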